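# Exactly Strategyproof Classification from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In strategyproof classification, a learner chooses one classifier using labels supplied by agents who care about the choice. When the agents share their inputs, a random dictator is truthful and approximately optimal on any fixed dataset. When the inputs are sampled, Meir, Procaccia and Rosenschein [2009] regarded truthfulness as virtually impossible, and replaced it with assumptions about how agents behave.

We show that exact truthfulness, in expectation and without payments, can be achieved for every class of VC dimension $d$ and every unknown shared distribution. We assume that each agent fixes a labeling rule before the sample is drawn, and that its best concept improves on a fixed default, such as a coin flip, by at least $\gamma$. With $n$ agents our mechanism has expected risk at most $(3-2/n)\,\mathrm{OPT}+\varepsilon$. Its sample size is random, with mean $\tilde O(d/(\varepsilon\gamma)^2)$. For a single agent with possibly noisy labels this is optimal up to logarithmic factors, and for constant $\gamma$ it matches non-strategic agnostic learning. When noisy labels are allowed, neither assumption can be dropped, and the sample size cannot be bounded.

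## 1 Introduction

A learning algorithm sees a sample, but the people who label the sample care about the whole distribution. If they are affected by the resulting classifier, they have two reasons to lie. They may want to outweigh other labelers, and they may want to compensate for the algorithm's sampling error. Mechanism design on fixed datasets removes the first reason. This paper is about the second.

**Previous work on strategyproof classification.** Meir et al. [2009] studied agents who share their input points and disagree about the labels. In the *decision-theoretic* setting, where the dataset is fixed, they showed that letting a random agent dictate is strategyproof (SP) and gives a 3-approximation for every concept class. Meir et al. [2011] proved that the best ratio achievable for all classes is $3-2/n$.

In the *learning-theoretic* setting the data are sampled, and the same mechanism is no longer SP. The known guarantees assume that agents ignore small gains, or that they behave in a prescribed way on the realized sample [Dekel et al., 2008; Meir et al., 2008; 2009; 2012].

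**Labeling rules and edges.** We ask for exact strategyproofness, in expectation over the sample and the mechanism's coins. An agent's type is a labeling rule, and a lie is another labeling rule. The agent chooses its rule before the sample is drawn, and the mechanism sees that rule only through sampled labels.

We also fix a default decision. An agent's *edge* is the amount by which its best concept improves on the default. If the class contains the two constant classifiers, the default can be a fair coin. An edge of $\gamma$ then means that some concept predicts the agent's labels with error at most $1/2-\gamma$. Our incentive guarantee is for agents whose true edge is at least $\gamma$. Their lies may be arbitrary rules.

**Sampling error: A motivating example.** Several clinics want a common classifier that flags scans for review. Each installs an annotation program, and a consortium queries the programs on random scans. Suppose that one clinic is made a dictator, and that the only options are to flag everything or nothing. If the clinic would flag 55% of the scans, a majority vote on the sample sometimes goes against it. It does strictly better by installing a program that flags every scan. Enlarging the sample reduces this gain, but never removes it.

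**Overview of our results.** Our main result, Theorem 3.1, is a mechanism that is exactly SP for all agents with edge at least $\gamma$. It applies to every VC class, needs no knowledge of the distribution, makes no payments, and always outputs a concept in the class. The labels need not be realizable. The expected risk is at most $(3-2/n)\,\mathrm{OPT}+\varepsilon$, and the expected sample size is
$$O\!\left(\frac{d}{\varepsilon^2\gamma^2}\log^5\frac{2d}{\varepsilon\gamma}\right).$$

The construction has three parts.

1. We replace the dictator's empirical risk minimizer by a smooth rule that is still SP (Section 2).
2. We show that a lottery that depends smoothly on an unknown distribution can be sampled exactly, at a cost that does not depend on the number of outcomes (Section 3.1).
3. That sampler alone is too expensive. We therefore give the examples random weights, chosen so that the sampling error acts almost exactly like noise that is independent of the labels. The exact sampler is then needed only for a rare correction (Sections 3.2 and 3.3).

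Section 3.4 gives lower bounds, in the model where labels may be noisy and the default is a fair coin. The sample size is optimal up to logarithmic factors for one agent, and it must grow as $1/\gamma^2$ for any number of agents. Exact strategyproofness rules out learning if the number of labels is bounded, or if agents may change their rules while being queried.

**Related work.** Exact incentives from sample access were obtained by Dughmi et al. [2017], using Bernoulli factories [Keane and O'Brien, 1994; Nacu and Peres, 2005]; see also [Niazadeh et al., 2020]. Theirs is the closest earlier work, and we take from it the plan of sampling exactly from an incentive compatible lottery. Their mechanisms use payments. Their sample bounds are polynomial in the number of outcomes, which for a cover of a VC class can be exponential in $d$. Balkanski and Zhu [2024] extend strategyproof classification in a different direction, by giving the mechanism advice.

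Several of our tools have known origins. Offering an agent a fixed menu is the option set principle [Barberà and Peleg, 1990]. Our exact sampler combines Richardson extrapolation with randomized telescoping [Rhee and Glynn, 2015; Blanchet and Glynn, 2015]; related expansions for functions of empirical measures appear in [Chassagneux et al., 2022]. The additional property we need is that the estimate is always a probability vector. Perturbation by a Poisson number of randomly labeled points is used in online learning by Haghtalab et al. [2022].

## 2 The Decision-Theoretic Setting

In this section the mechanism knows the reported risks exactly. Since a random dictator will eventually make the decision, it suffices to consider one agent.

Let $H$ be a set of $N$ concepts. The agent is described by its *advantage vector* $u\in[-1,1]^H$, where $u_c$ is the risk of the default minus the risk of $c$. If each $c$ is chosen with probability $g_c$, and the default is chosen otherwise, the agent's risk is that of the default minus $\langle u,g\rangle$. Throughout, $\|\cdot\|$ is the maximum norm and logarithms are natural.

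Choosing the largest coordinate of $u$ is SP but discontinuous. Choosing $c$ with probability proportional to $e^{tu_c}$ is smooth, but rewards exaggeration. We remove this reward by letting the report determine $t$.

Fix $\varepsilon\in(0,1/100]$, $\gamma\in(0,1]$, and a number $\Lambda$ such that
$$\Lambda\ge\log N,\qquad 2e^{-\Lambda}\log(48/\gamma)\le\varepsilon. \tag{1}$$
Put $\rho=\Lambda/\varepsilon$, $t_0=\rho/4$ and $t_1=12\rho/\gamma$. For $z\in\mathbb R^H$ and $r\in\mathbb R$ define
$$\Psi(z)=\log\sum_{c}e^{z_c},\qquad \omega(r)=\frac1{(1+e^{\rho-r})(1+e^{r-e\rho})},\qquad q(z)=\omega(\Psi(z))\,\nabla\Psi(z).$$
The function $\Psi$ is convex, $\nabla\Psi(z)$ is a probability vector, and $\max_c z_c\le\Psi(z)\le\max_c z_c+\Lambda$. The function $\omega$ is a smoothed indicator of $[\rho,e\rho]$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[\rho/2,4\rho]$ and to 0 outside $[\rho/3,5\rho]$, with its first four derivatives bounded by an absolute constant.

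**Mechanism 1 (Level Dictator).** The mechanism has a parameter $W\in\mathbb R^H$ with $\|W\|\le\Lambda$. On report $\bar u$, compute
$$g(\bar u,W)=\int_{t_0}^{t_1}\chi(\Psi(t\bar u+W))\;q(t\bar u+W)\,\frac{dt}{t}.$$
Return each $c\in H$ with probability $(1-8\varepsilon)g_c(\bar u,W)$, and the default otherwise.

The next lemma shows that these probabilities sum to less than 1. We will also need it for random vectors.

**Lemma 2.1.** *Let $v\in\mathbb R^H$. For $t\in[t_0,t_1]$ let $Z_t$ be a random vector with $\Pr[\|Z_t-tv\|>\Lambda]\le e^{-\Lambda}$. Then*
$$\sum_c\int_{t_0}^{t_1}\mathbb E\,q_c(Z_t)\,\frac{dt}t\le1+5\varepsilon.$$

*Proof.* We have $\sum_cq_c=\omega(\Psi)\le1$. Let $b=\max_cv_c$. The set of $t$ for which $tb\in[\rho-3\Lambda,\,e\rho+2\Lambda]$ has $dt/t$-measure at most $\log\frac{e+2\varepsilon}{1-3\varepsilon}\le1+4\varepsilon$.

For any other $t$, the event $\|Z_t-tv\|\le\Lambda$ places $\Psi(Z_t)$ outside $[\rho-\Lambda,e\rho+\Lambda]$, where $\omega\le e^{-\Lambda}$. These values of $t$ contribute at most $2e^{-\Lambda}\log(t_1/t_0)\le\varepsilon$. ∎

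**Theorem 2.2.** *Let $\|W\|\le\Lambda$ and $u\in[-1,1]^H$. Then $\langle u,g(u,W)\rangle\ge0$. If $\max_cu_c\ge\gamma/2$, then for every $\bar u\in[-1,1]^H$,*
$$\langle u,g(u,W)\rangle\ge\langle u,g(\bar u,W)\rangle\qquad\text{and}\qquad\langle u,g(u,W)\rangle\ge(1-3\varepsilon)\max_cu_c.$$

*Proof.* Fix a report $\bar u$ and let $\varphi(t)=\Psi(t\bar u+W)$. This function is convex, and on $[0,t_0]$ it is at most $\rho/4+2\Lambda<\rho/3$. Hence $\varphi'(t)>0$ at every $t>0$ with $\varphi(t)\ge\rho/3$.

Say that $\bar u$ *reaches* a level $r\in[\rho/3,5\rho]$ if $\varphi(t)=r$ for some $t\in[t_0,t_1]$. This $t$ is unique; call it $t_r(\bar u)$. Substituting $r=\varphi(t)$ gives
$$g(\bar u,W)=\int_{\{r\text{ reached by }\bar u\}}\chi(r)\,\omega(r)\,y_r(\bar u)\,dr,\qquad y_r(\bar u)=\frac{\nabla\Psi(\bar v+W)}{\langle\bar v,\nabla\Psi(\bar v+W)\rangle},$$
where $\bar v=t_r(\bar u)\bar u$ and the denominator is positive. Since $\langle\bar u,y_r(\bar u)\rangle=1/t_r(\bar u)>0$, the first claim follows.

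Now let $\max_cu_c\ge\gamma/2$. Then $\Psi(t_1u+W)\ge6\rho-\Lambda>5\rho$, so $u$ reaches every level. Suppose that $\bar u$ reaches $r$, and put $v=t_r(u)u$. Convexity and $\Psi(v+W)=\Psi(\bar v+W)$ give $\langle v-\bar v,\nabla\Psi(\bar v+W)\rangle\le0$. Therefore
$$\langle u,y_r(\bar u)\rangle\le\frac1{t_r(u)}=\langle u,y_r(u)\rangle.$$
A level that $\bar u$ does not reach contributes zero to the lie and a nonnegative amount to the truth. Integrating over $r$ proves the incentive inequality.

Finally, $t_r(u)\max_cu_c\le r+\Lambda$, and $\chi\omega\ge1-2e^{-\Lambda}$ on $[\rho+\Lambda,e\rho-\Lambda]$. Thus
$$\frac{\langle u,g(u,W)\rangle}{\max_cu_c}\ge(1-2e^{-\Lambda})\int_{\rho+\Lambda}^{e\rho-\Lambda}\frac{dr}{r+\Lambda}=(1-2e^{-\Lambda})\log\frac e{1+2\varepsilon}\ge1-3\varepsilon.\qquad∎$$

The theorem holds for every small $W$. It therefore also holds for a random $W$ whose law the agent cannot influence. In the next section we arrange for sampling error to play this role.

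## 3 The Learning-Theoretic Setting

Let $\mathcal C$ be a class of functions $\mathcal X\to\{-1,1\}$ of VC dimension at most $d$, where $d\ge1$. To avoid questions of measurability we take $\mathcal C$ to be countable. A class with a countable pointwise dense subclass, such as the linear separators, can be replaced by that subclass.

The agents $I=\{1,\dots,n\}$ have positive weights $w_i$ that sum to 1. They share a distribution $\mathcal D$ over $\mathcal X$, which the mechanism does not know.

The type of agent $i$ is a measurable *labeling rule* $\eta_i:\mathcal X\to[-1,1]$. It gives a point $x$ a label $y\in\{-1,1\}$ with mean $\eta_i(x)$, independently at each query. Deterministic labels are the case $|\eta_i|=1$. The risks are
$$R_i(c)=\Pr[c(x)\ne y]=\tfrac12\bigl(1-\mathbb E_{x\sim\mathcal D}[\eta_i(x)c(x)]\bigr),\qquad R_I(c)=\sum_iw_iR_i(c).$$
Let $\mathrm{OPT}_i=\inf_{c\in\mathcal C}R_i(c)$ and $\mathrm{OPT}=\inf_{c\in\mathcal C}R_I(c)$. The risk of a lottery is its expected risk.

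The *default* is any fixed, finitely supported lottery over $\mathcal C$. We write $c_0(x)\in[-1,1]$ for its mean prediction. The *edge* of agent $i$ is $R_i(\text{default})-\mathrm{OPT}_i$.

Each agent chooses a reported rule $\bar\eta_i$. The mechanism draws points from $\mathcal D$, obtains labels according to the reported rules, and returns a classifier after almost surely finitely many queries. It is *SP at edge $\gamma$* if, for every $\mathcal D$ and all reports of the others, every agent with edge at least $\gamma$ minimizes its expected risk by reporting $\bar\eta_i=\eta_i$.

**Theorem 3.1.** *For every such $\mathcal C$, every default, and all $\varepsilon,\gamma\in(0,1]$, there is a mechanism with outputs in $\mathcal C$ that has the following properties.*

1. *It is SP at edge $\gamma$.*
2. *If all agents have edge at least $\gamma$ and report truthfully, its expected global risk is at most $(3-2/n)\,\mathrm{OPT}+\varepsilon$.*
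3. *For arbitrary types, its expected global risk is at most $(3-2/n)\,\mathrm{OPT}+\varepsilon+\gamma$, provided that no agent's report is worse for that agent than the truth.*
4. *Its sample size is drawn independently of $\mathcal D$ and of the reports, and has expectation $O\bigl(\frac d{\varepsilon^2\gamma^2}\log^5\frac{2d}{\varepsilon\gamma}\bigr)$.*

### 3.1 Sampling a Smooth Lottery Exactly

Let $\mathcal P$ be the set of probability measures on labeled examples. We consider functions $\phi$ on $\mathcal P$ that are four times continuously differentiable along mixtures of finitely many measures. Their derivatives $\phi^{(j)}(\mu)[\nu_1,\dots,\nu_j]$ are required to be integrals of bounded measurable kernels against $\nu_1\otimes\dots\otimes\nu_j$. All the functions used below are of this kind, being built from expectations and smooth maps. We write $|\phi^{(j)}(\mu)|$ for the supremum over directions $\nu_i$ that are differences of two probability measures.

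**Lemma 3.2.** *Let $F$ map $\mathcal P$ to strictly positive probability vectors on a finite set, and let $L\ge1$. Suppose that $|F_c^{(j)}(\mu)|\le L^jF_c(\mu)$ for all $c$, all $\mu$, and $j=1,\dots,4$. Then, given independent examples from an unknown $\mu$, one can draw an outcome with law exactly $F(\mu)$. The number of examples is drawn in advance and has expectation $O(L^2)$.*

*Proof.* Let $m\ge4L^2$, and arrange $4m$ examples in $m$ quadruples. Fix $c$ and put
$$\phi(\nu_1,\dots,\nu_m)=F_c\bigl((\nu_1+\dots+\nu_m)/m\bigr),\qquad \nu_i\in\mathcal P.$$
Changing one argument changes $\phi$ by a factor of at most $e^{L/m}\le2$. Define three operations on the $i$th argument:

- $E_i$ sets it to the empirical measure of the $i$th quadruple;
- $U_i$ sets it to a random one of the four examples, and averages;
- $V_i$ sets it to the empirical measure of a random two of the four, and averages.

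Write $A_i=U_i-E_i$ and $B_i=V_i-E_i$. Let $E,U,V$ be the products over all $i$, and let $\phi_0=E\phi$.

Both random choices have the quadruple's empirical measure as their mean. The covariance of the second is one third of that of the first. Taylor's formula with integral remainder therefore gives, for $i\ne j$,
$$|A_i\phi|\le\frac{L^2}{m^2}E_i\phi,\qquad|A_iA_j\phi|\le\frac{L^4}{m^4}E_iE_j\phi,\qquad|(A_i-3B_i)\phi|\le\frac{2L^3}{m^3}E_i\phi.$$
The first two bounds also hold with $B$ in place of $A$. By the first, applying one of $E_i,U_i,V_i$ for each $i$ yields at most $e^{L^2/m}\phi_0\le\frac32\phi_0$.

Expand $U=\prod_i(E_i+A_i)$ according to the first two occurrences of $A$:
$$U=E+\sum_iA_i\prod_{l\ne i}E_l+\sum_{i<j}A_iA_j\prod_{l<j,\,l\ne i}E_l\prod_{l>j}U_l.$$
Expand $V$ in the same way. It follows that the statistics $P_c=(2E-V)\phi$ and $P'_c=(U-3V+2E)\phi$ satisfy, on every sample,
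$$P_c\ge\phi_0/2,\qquad|P'_c|\le6L^4\phi_0/m^2. \tag{2}$$
Moreover $\sum_cP_c=1$ and $\sum_cP'_c=0$.

The sampler draws $\ell\ge0$ with probability $3\cdot4^{-\ell-1}$ and takes $m=m_\ell=2^\ell\lceil4L^2\rceil$. It returns an outcome drawn from
$$P+\tfrac43(4^\ell-1)P'.$$
By (2), this is a probability vector. The expected number of examples is $6\lceil4L^2\rceil$.

It remains to compute the law of the outcome. Let $b_m$ be the expectation of $F$ at the empirical measure of $m$ examples. Start with all arguments of $\phi$ equal to $\mu$, and replace them one at a time by random examples. The first Taylor bound applies to each replacement, so $b_m$ lies coordinatewise between $(1\pm L^2/m^2)^mF(\mu)$. Hence $b_m\to F(\mu)$.

Let $\beta_\ell=2b_{4m_\ell}-b_{2m_\ell}$. At level $\ell$ we have $\mathbb EP=\beta_\ell$, and $\mathbb EP'=\beta_\ell-\beta_{\ell-1}$ if $\ell\ge1$. Setting $\beta_{-1}=0$, the law of the outcome is
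$$\sum_{\ell\ge0}\Bigl[(1-4^{-\ell-1})\beta_\ell-(1-4^{-\ell})\beta_{\ell-1}\Bigr]=\lim_{\ell\to\infty}\beta_\ell=F(\mu).\qquad∎$$

### 3.2 The Target Lottery

We now define the lottery that the dictator will receive. Assume $\varepsilon\le1/100$. For a large absolute constant $A$, set
$$k=\Bigl\lceil A\log\frac d{\varepsilon\gamma}\Bigr\rceil,\qquad\Lambda=dk,\qquad Q=\frac\Lambda{\varepsilon\gamma}.$$
The parameters $\rho,t_0,t_1$ are those of Section 2, so $t_1=12Q$.

From here through Lemma 3.5, the constants in $O(\cdot)$ are absolute and do not depend on $A$. Since $\log Q\le k/A+\log k$ and $k\ge A$, we may choose $A$ so that each of the finitely many bounds $Q^{O(1)}$ below is at most $e^{k/10}$.

**A finite set of concepts.** Draw a sample $S_0$ of $s_0=\lceil4Q\rceil$ unlabeled points. Let $H$ contain one concept for each labeling that $\mathcal C$ induces on $S_0$, and let $c^H\in H$ be the representative of $c$. By Sauer's lemma, $\mathcal C$ induces at most $(s+1)^d$ labelings on $s$ points. Hence $N=|H|\le e^{\Lambda/10}$, and (1) holds.

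Call $H$ *good* if $\Pr_{\mathcal D}[c\ne c^H]\le\varepsilon\gamma$ for all $c\in\mathcal C$. A bad $H$ is unlikely, but it could destroy an agent's edge, so exact truthfulness requires us to cancel its effect. For a further sample $S$ of $s_0$ points, define
$$K(S)=\max_{c\in\mathcal C}\#\{x\in S:c(x)\ne c^H(x)\},\qquad\tau(S)=\min\{1,e^{\Lambda-K(S)}\},\qquad G=\mathbb E\,\tau(S).$$
Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$, and let
$$\kappa=G\cdot\vartheta(\Lambda+\log G).$$
Both $G$ and $\kappa$ depend only on $S_0$ and the distribution of the inputs. We claim that
$$\kappa=0\ \text{ if }H\text{ is bad},\qquad\mathbb E_{S_0}\,\kappa\ge1-2\varepsilon. \tag{3}$$

If $H$ is bad, a single witness $c$ gives $G\le e^\Lambda(1-\varepsilon\gamma/2)^{s_0}\le e^{-\Lambda}$, so $\kappa=0$.

For the second claim we use the symmetrization of Vapnik and Chervonenkis [1971]. If $K(S)>\Lambda$, then two concepts agree on $S_0$ and differ on more than $\Lambda$ points of $S$. Randomly swap the $i$th points of the two samples, independently for each $i$. Each of the at most $(2s_0+1)^{2d}$ pairs of labelings has this property with probability at most $2^{-\Lambda}$. Thus $\Pr[K(S)>\Lambda]\le\varepsilon$. Finally, $\kappa\ge G-e^{1-\Lambda}\ge G-\varepsilon$.

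**Randomly weighted examples.** A labeled example defines a vector $a\in[-1,1]^H$ by $a_c=y\,(c(x)-c_0(x))/2$. If examples have law $\mu$, the advantage vector is $u=u(\mu)=\mathbb E_\mu a$.

Put
$$h=\frac{\Lambda}{64k^3t_1},\qquad m=\frac{2kt_1}h=O\Bigl(\frac{dk^5}{\varepsilon^2\gamma^2}\Bigr).$$
Note that $kh\le1/100$ and $m\le Q^{O(1)}$. For $j\in\{\pm1,\dots,\pm k\}$, let
$$\alpha_j=\frac{(-1)^{j+1}(k!)^2}{j\,(k-j)!\,(k+j)!}.$$
These are the central difference coefficients. They satisfy $\alpha_{-j}=-\alpha_j$, $|\alpha_j|\le1$ and $\sum_jj\alpha_j=1$. The standard remainder formula for the derivative of the Lagrange interpolant at the nodes $0,\pm h,\dots,\pm kh$ states that, for a smooth real function $\varphi$,
$$\Bigl|\varphi'(0)-\frac1h\sum_j\alpha_j\varphi(jh)\Bigr|\le\frac{(k!)^2h^{2k}}{(2k+1)!}\max_{|s|\le kh}|\varphi^{(2k+1)}(s)|. \tag{4}$$

Draw $M\sim\mathrm{Poisson}(m)$ examples, with vectors $a_1,\dots,a_M$. For $t\in[0,t_1]$ define
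$$z_t=h\sum_{i=1}^MJ_ia_i,\qquad\Pr[J_i=j]=\frac{1+(t/t_1)\alpha_j}{2k},$$
where the $J_i$ are independent of each other and of the examples.

Let $W=z_0$. At $t=0$ the weights are symmetric, and a label affects only the sign of $a_i$. So **the law of $W$ does not depend on the labeling rule.**

We have $\mathbb E[hJ_i]=t/m$. Given any $M\le2m$ examples, Hoeffding's inequality yields
$$\Pr\Bigl[\bigl\|z_t-\tfrac tm\textstyle\sum_ia_i\bigr\|>\Lambda/2\Bigr]\le2N\exp\Bigl(-\frac{\Lambda^2}{16mk^2h^2}\Bigr)=2Ne^{-2\Lambda}\le\tfrac12e^{-\Lambda}. \tag{5}$$
The Poisson tail bound $\Pr[M\ge3m/2]\le e^{-m/10}$ then gives, for every $\mu$,
$$\Pr[M>2m-4]\le\tfrac12e^{-\Lambda},\qquad\Pr[\|W\|>\Lambda/2]\le e^{-\Lambda}. \tag{6}$$

**The lottery.** Define
$$f(\mu)=\mathbb E\bigl[\mathbf 1\{\|W\|\le\Lambda\}\,g(u(\mu),W)\bigr],\qquad F_c(\mu)=\frac\varepsilon N+(1-8\varepsilon)\,\kappa\,f_c(\mu)\quad(c\in H).$$
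The default is one more outcome, and receives the remaining probability. By Lemma 2.1 this is at least $2\varepsilon$.

**Lemma 3.3.** *Suppose that an agent receives the lottery $F(\bar\mu)$, where $\bar\mu$ is the law of its reported examples. If its edge is at least $\gamma$, then the truth is an optimal report, and gives expected risk at most $\mathrm{OPT}_i+16\varepsilon$. Otherwise the truth gives expected risk at most $\mathrm{OPT}_i+\gamma+\varepsilon$.*

*Proof.* Let $b$ be the edge and $u$ the true advantage vector. Suppose that $b\ge\gamma$, and condition on $S_0$. The report affects neither $\kappa$ nor the law of $W$.

If $\kappa=0$, the report is irrelevant. If $\kappa>0$, then $H$ is good by (3), so $\max_cu_c\ge b-\varepsilon\gamma\ge\gamma/2$. By Theorem 2.2 the truth is optimal for each value of $W$.

By Theorem 2.2 and (6), in both cases the truthful advantage over the default is at least
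$$-\varepsilon+\kappa(1-8\varepsilon)(1-e^{-\Lambda})(1-3\varepsilon)\max_cu_c\ \ge\ \kappa b-14\varepsilon.$$
By (3), its expectation over $S_0$ is at least $b-16\varepsilon$.

If $b<\gamma$, the truthful advantage is at least $-\varepsilon$, by the first claim of Theorem 2.2. ∎

### 3.3 The Mechanism

The following procedure samples $F$ approximately, by using $z_t$ in place of $tu+W$.

**The fast procedure.** Draw $s_0$ unlabeled points $S$ and, independently, $M\sim\mathrm{Poisson}(m)$ labeled examples. Return each $c\in H$ with probability
$$\frac\varepsilon N+(1-8\varepsilon)\,\tau(S)\,\mathbf 1\{M\le2m\}\int_{t_0}^{t_1}\mathbb E\bigl[q_c(z_t)\mid a_1,\dots,a_M\bigr]\frac{dt}t,$$
and the default otherwise.

By (5) and Lemma 2.1, this is a valid lottery on every sample. Let $F^{\mathrm{fast}}(\mu)$ be the law of its outcome. Put $\delta=e^{-k/4}$, and define $F^{\mathrm{corr}}$ by
$$F=(1-\delta)F^{\mathrm{fast}}+\delta F^{\mathrm{corr}}. \tag{7}$$
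We will show that Lemma 3.2 applies to $F^{\mathrm{corr}}$, so that the following mechanism is well defined.

**Mechanism 2 (Sampled Level Dictator).**

1. Select agent $i$ with probability proportional to $w_i/(1-w_i)$; if $n=1$, select the only agent. All labels are requested from this agent.
2. Draw $S_0$ and form $H$.
3. With probability $1-\delta$, run the fast procedure. With probability $\delta$, sample $F^{\mathrm{corr}}$ using Lemma 3.2.

The probabilities in step 1 are taken from Meir et al. [2011].

We first show that differences approximate derivatives of $q$ with a small *relative* error. For $a\in[-1,1]^H$, let $\partial_a$ denote the directional derivative, and let
$$\Delta_a\psi(z)=\frac1h\sum_j\alpha_j\,\psi(z+jha).$$

**Lemma 3.4.** *Let $\psi$ be obtained from $q_c$ by at most four derivatives in directions from $[-1,1]^H$. For all $z\in\mathbb R^H$ and $a,v\in[-1,1]^H$,*
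$$|\psi(z+v)|\le O(1)\,q_c(z),\qquad|(\Delta_a-\partial_a)\psi(z+v)|\le O(e^{-k})\,q_c(z).$$

*Proof.* Writing $\Sigma=\sum_{c'}e^{z_{c'}}$, we have
$$q_c(z)=\frac{e^{z_c}\,e^{e\rho}}{(\Sigma+e^\rho)(\Sigma+e^{e\rho})}.$$
For a complex number $\zeta$ with $|\zeta|\le1$ we have $|e^\zeta|\le e$ and $\operatorname{Re}e^\zeta\ge1/6$. Hence $q_c$ is holomorphic on the complex polydisc of radius 1 around $z$, and is bounded there by $100\,q_c(z)$. In particular $q_c(z+v)\le100\,q_c(z)$, so we may assume that $v=0$.

By Cauchy's estimates, $|\psi|\le O(1)q_c(z)$ on the polydisc of radius $1/2$. This proves the first bound. Let $\varphi(s)=\psi(z+sa)$. Cauchy's estimates also give, for $|s|\le1/4$,
$$\frac{|\varphi^{(2k+1)}(s)|}{(2k+1)!}\le O(1)\,4^{2k}q_c(z).$$
By (4), the error is at most $O(1)(4kh)^{2k}q_c(z)\le O(e^{-k})q_c(z)$. ∎

**Lemma 3.5.** *For every $S_0$, the function $F^{\mathrm{corr}}$ satisfies the hypotheses of Lemma 3.2, with a value $L\le Q^{O(1)}$ that does not depend on $S_0$.*

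*Proof.* For functions on $\mathcal P$, write $\phi\preceq B$ if $|\phi^{(j)}(\mu)|\le Q^{O(1)}B(\mu)$ for all $\mu$ and $j=0,\dots,4$. Such bounds can be added and, by Leibniz's rule, multiplied. Define
$$f^1_c=\int_{t_0}^{t_1}\mathbb E\,q_c(tu+W)\frac{dt}t,\qquad f^2_c=\int_{t_0}^{t_1}\mathbb E\,q_c(z_t)\frac{dt}t,\qquad f^3_c=\int_{t_0}^{t_1}\mathbb E\bigl[\mathbf 1\{M\le2m\}q_c(z_t)\bigr]\frac{dt}t.$$
Then $F_c^{\mathrm{fast}}=\varepsilon/N+(1-8\varepsilon)Gf^3_c$. We compare $f$ with $f^3$ by way of $f^1$ and $f^2$.

*Step 1: differentiating the expectations.* The weighted examples that make up $z_s$ form a Poisson process $\Pi$. Its intensity $\lambda$ on the examples of weight $j$ is $h^{-1}(t_1+s\alpha_j)\mu$, and its total mass is $m$ for all $s$ and $\mu$. For bounded $\phi$,
$$\mathbb E\,\phi(\Pi)=e^{-m}\sum_{M\ge0}\frac1{M!}\int\phi\,d\lambda^{\otimes M}.$$
Differentiating term by term shows that the derivative in a direction $\dot\lambda$ of total mass zero is
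$$\int\mathbb E\,\phi(\Pi\text{ with the extra point }\xi)\;\dot\lambda(d\xi). \tag{8}$$

A derivative with respect to $\mu$ thus acts on our expectations in two ways. Through the Poisson process it adds one example, which moves $z_s$ by at most $kh$, and it integrates against a signed measure of total variation at most $2m$. Through $u(\mu)$ it takes one directional derivative, with a factor of at most $2t_1$. By the first bound of Lemma 3.4,
$$f^1_c\preceq f^1_c. \tag{9}$$
Since $f^1_c\le\log(48/\gamma)\le Q$, we also have $f^1_c\preceq1$.

*Step 2: replacing the signal by weighted examples.* Fix $c$ and $t$. For $0\le s\le t$ let
$$Z_s=z_s+(t-s)u,\qquad T(s)=\mathbb E\,q_c(Z_s).$$
Thus $T(0)$ is the integrand of $f^1_c$, and $T(t)$ is that of $f^2_c$. Differentiating in $s$, and using (8) and $u=\mathbb E_\mu a$, we obtain the key identity
$$T'(s)=\mathbb E\bigl[(\Delta_a-\partial_a)q_c(Z_s)\bigr], \tag{10}$$
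where $a$ comes from an independent example.

By Lemma 3.4, $|T'(s)|\le O(e^{-k})T(s)$. Since $t\le12Q$, it follows that $T(s)\le2T(0)$.

Now differentiate (10) up to four times with respect to $\mu$. Each derivative acts either as in Step 1 or on the law of $a$. Translations and directional derivatives commute with $\Delta_a-\partial_a$. The result is therefore a signed average, of total weight $Q^{O(1)}$, of terms $\mathbb E[(\Delta_a-\partial_a)\psi(Z_s+v)]$, with $\psi$ as in Lemma 3.4 and $\|v\|\le4kh$. Each term has absolute value at most $O(e^{-k})T(s)$. Hence $T'(s)\preceq e^{-k}T(0)$. Integrating over $s$ and $t$ gives
$$f^2_c-f^1_c\preceq e^{-k}f^1_c. \tag{11}$$

*Step 3: the cutoffs.* We claim that
$$f^3_c-f^2_c\preceq e^{-\Lambda},\qquad f_c-f^1_c\preceq e^{-\Lambda},\qquad G\preceq G,\qquad\kappa-G\preceq e^{-\Lambda}. \tag{12}$$

Four derivatives add at most four examples, so the first bound follows from (6).

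The integrand of $f^1_c-f_c$ is the expectation of
$$q_c(tu+W)\bigl(1-\mathbf 1\{\|W\|\le\Lambda\}\,\chi(\Psi(tu+W))\bigr).$$
The directional derivatives of $\Psi$ of orders one to four are $O(1)$, being joint cumulants of bounded variables. So this expression and its first four directional derivatives in $tu$ are $O(1)$. When $\|W\|\le\Lambda$ they are $O(e^{-\Lambda})$, because $\omega\le e^{-\rho/2}$ outside $(\rho/2,4\rho)$. After at most four examples are added, $\|W\|$ exceeds $\Lambda$ only if it exceeded $\Lambda/2$ before. The second bound now follows from (6).

Changing one point of $S$ changes $\tau(S)$ by a factor of at most $e$. Therefore $|G^{(j)}|\le(2es_0)^jG$, which is the third bound. It follows that the derivatives of $\log G$ of orders one to four are at most $Q^{O(1)}$. Since $\kappa-G$ vanishes where $G>e^{1-\Lambda}$, the fourth bound follows.

*Step 4: conclusion.* Let $B_c=\varepsilon/N+Gf^1_c$, and note that $e^{-\Lambda}\le e^{-k/2}\varepsilon/N$. By (9), (11) and (12),
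$$\kappa f_c-Gf^1_c\preceq e^{-k/2}B_c,\qquad Gf^3_c-Gf^1_c\preceq e^{-k/2}B_c,\qquad B_c\preceq B_c.$$
In particular $F_c\ge B_c/2$. Consequently,
$$F_c\preceq F_c,\qquad F_c-F^{\mathrm{fast}}_c\preceq e^{-k/2}F_c.$$
Summing over $c\in H$ gives the same bounds for the default, whose probability under $F$ is at least $2\varepsilon\ge1/Q$.

By (7), $F^{\mathrm{corr}}=F+\frac{1-\delta}\delta(F-F^{\mathrm{fast}})$. In each coordinate, the second term and its first four derivatives are at most $Q^{O(1)}e^{-k/4}F_c\le F_c/2$ in absolute value. Hence $F^{\mathrm{corr}}_c\ge F_c/2>0$ and $F^{\mathrm{corr}}_c\preceq F^{\mathrm{corr}}_c$. By (7), the coordinates sum to 1. ∎

*Proof of Theorem 3.1.* Run Mechanism 2 with $\varepsilon/100$ in place of $\varepsilon$. By Lemmas 3.2 and 3.5 and Equation (7), given the dictator and $S_0$, the outcome has law exactly $F(\bar\mu)$. An agent's report matters only when that agent is the dictator. Lemma 3.3 therefore gives the first claim.

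The sample size is determined by the mechanism's coins alone. Its expectation is at most
$$2s_0+m+\delta\cdot O(L^2)=2s_0+m+O(1),$$
which gives the fourth claim.

Let $\hat c_i$ be the outcome when $i$ is the dictator. By Lemma 3.3, $\mathbb E R_i(\hat c_i)\le\mathrm{OPT}_i+\beta$, where $\beta=\varepsilon$ in the second claim and $\beta=\varepsilon+\gamma$ in the third. This settles the case $n=1$.

For $n\ge2$ we use the triangle inequality, as in [Meir et al., 2009; 2011]. For every $c\in\mathcal C$ and $j\ne i$,
$$R_j(\hat c_i)\le R_j(c)+\Pr_{\mathcal D}[c\ne\hat c_i]\le R_j(c)+R_i(c)+R_i(\hat c_i).$$
It follows that
$$\mathbb E R_I(\hat c_i)\le R_I(c)+2(1-w_i)R_i(c)+\beta.$$
Let $Y=\sum_iw_i/(1-w_i)$. By convexity, $Y\ge n/(n-1)$. Averaging over the dictator bounds the expected global risk by
$$(1+2/Y)R_I(c)+\beta\le(3-2/n)R_I(c)+\beta.$$
Taking the infimum over $c$ completes the proof. ∎

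The mechanism also offers protection against lies that depend on the sample. Its output always belongs to $\mathcal C$, so an agent with edge at least $\gamma$ gains at most $\varepsilon$ in expectation from any behavior whatsoever.

### 3.4 Lower Bounds

In this section the edge is measured against a fair coin, so it equals $1/2-\mathrm{OPT}_i$. Mechanisms may know $\mathcal D$ and may return classifiers outside $\mathcal C$.

We use one observation repeatedly. For $s\in(0,1]$, the types $\eta$ and $s\eta$ rank all lotteries in the same way. Suppose that both have edge at least $\gamma$, and that the mechanism is SP at edge $\gamma$. Switching the agents one at a time shows that
$$\text{the profiles }(\eta,\dots,\eta)\text{ and }(s\eta,\dots,s\eta)\text{ give type }\eta\text{ the same expected risk.} \tag{13}$$

**Theorem 3.6.** *Let $\mathcal C$ have VC dimension $d\ge2$, let $\varepsilon,\gamma\le1/8$, and let a mechanism be SP at edge $\gamma$.*

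1. *Suppose that $n=1$ and that the expected risk is at most $\mathrm{OPT}+\varepsilon$ for every truthful agent with edge at least $\gamma$. Then for some such agent the expected number of labels is $\Omega(d/(\varepsilon\gamma)^2)$.*
2. *Suppose that $n$ is arbitrary and that the expected risk is at most $1/8$ whenever all agents have, and report, the same concept in $\mathcal C$. Then on some truthful profile with edges at least $\gamma$ the expected number of labels is $\Omega(d/\gamma^2)$.*

*Proof.* Let $x_0,\dots,x_{d-1}$ be shattered. Give $x_0$ mass $1/2$, and divide the rest equally. For $\sigma\in\{-1,1\}^{d-1}$ let $\eta_\sigma(x_0)=1$ and $\eta_\sigma(x_j)=8\varepsilon\sigma_j$.

Both $\eta_\sigma$ and $4\gamma\eta_\sigma$ have edge at least $\gamma$. By (13), the outcome on the report $4\gamma\eta_\sigma$ has expected excess risk at most $\varepsilon$ for the type $\eta_\sigma$. A classifier that disagrees with $\sigma$ on a fraction $b$ of the points $x_1,\dots,x_{d-1}$ has excess risk at least $4\varepsilon b$. So the expected fraction of disagreements is at most $1/4$.

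We finish with Assouad's argument. Let $\mathbb P_\sigma$ be the law of the mechanism's run on $4\gamma\eta_\sigma$, and let $\sigma^j$ be $\sigma$ with its $j$th sign reversed. On average over $\sigma$ and $j$, the total variation distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^j}$ is at least $1/2$. By the inequalities of Pinsker and Jensen, their average relative entropy is at least $1/2$.

Put $\theta=32\varepsilon\gamma\le1/2$. By the chain rule, this relative entropy equals the expected number of labels requested at $x_j$ times $\theta\log\frac{1+\theta}{1-\theta}$, and the latter factor is at most $3\theta^2$. Summing over $j$, some $\sigma$ requires at least $(d-1)/(6\theta^2)$ labels in expectation.

For the second claim, repeat the argument with $\varepsilon=1/8$. Each $\eta_\sigma$ then agrees with a concept in $\mathcal C$ on the support of $\mathcal D$. ∎

Thus the edge assumption cannot be removed at any finite expected cost. The other two features of Theorem 3.1 are also necessary.

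**Theorem 3.7.** *Let $\gamma<1/2$, fix $\mathcal D$, and let a mechanism be SP at edge $\gamma$. Suppose that either*

1. *it requests a bounded number of labels, or*
2. *the truth remains optimal for agents with edge at least $\gamma$ when they may change their labeling rules between queries.*

*Then there is a single lottery over classifiers such that, for every $c\in\mathcal C$, the mechanism's expected risk on the truthful profile $(c,\dots,c)$ equals the risk of that lottery.*

*Proof.* Let $\varphi(s)$ be the expected risk, for type $c$, of the outcome on the reports $(sc,\dots,sc)$. The type $sc$ has edge $s/2$, so by (13) the function $\varphi$ is constant on $[2\gamma,1]$. The lottery produced on the reports $(0,\dots,0)$ does not depend on $c$. It therefore suffices to show that $\varphi(1)=\varphi(0)$.

In the first case $\varphi$ is a polynomial, since the probability of each label is affine in $s$. Hence $\varphi$ is constant.

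In the second case take $s=2\gamma$, and fix any rules for the other agents. An agent of type $sc$ can answer truthfully by giving the label $c(x)$ with probability $s$, and a fair coin otherwise. Its truthful strategy is thus a mixture. For every $\ell$, the mixture gives positive weight to the strategy that answers the first $\ell$ queries with fair coins and the rest truthfully. Since the mixture is optimal, so is that strategy.

The mechanism stops almost surely, so letting $\ell\to\infty$ shows that the report $0$ gives this agent the same risk as the report $sc$. Switching the agents one at a time gives $\varphi(0)=\varphi(s)=\varphi(1)$. ∎

## 4 Discussion

The obstacle described by Meir et al. [2009] is real if the sample size is bounded or if agents can adapt their answers to the queries. It disappears when agents with a positive edge commit to labeling rules and the sample size is allowed an unbounded tail. The ratio $3-2/n$ of the decision-theoretic setting then carries over to every VC class, with exact incentives. For a constant edge, the expected sample size exceeds that of ordinary agnostic learning only by logarithmic factors.

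Three questions remain. First, our results concern samples and not running time: Mechanism 2 enumerates $H$ and evaluates integrals exactly. We do not know whether it can be implemented efficiently with an oracle for empirical risk minimization. Second, our lower bound in terms of $\varepsilon$ is for one agent; with several agents, the multiplicative slack might permit a better dependence. Third, we used binary labels to make the law of $W$ independent of the reports, and it would be interesting to find a substitute for this symmetry in regression.
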